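# Replacing Brier Score in Forecasting with Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Seidenfeld, Schervish and Kadane proposed a dominance criterion of coherence for lower and upper forecasts, based on Brier score, and conjectured that other strictly proper scoring rules would serve as well. We refute the conjecture. Among continuous strictly proper rules, on three or more states, only Brier score yields their characterization of ε-contamination, even for intervals of equal width. For unequal widths that characterization also fails under Brier score, and we give a sharp replacement.

We then allow each rule to use any class of coherent rivals and any measure of interval width, with a forecast set indexed by its widest interval. Under spherical score, no such choice works on all finite algebras. In the beta family of scoring rules, some choice works if and only if α = β and α\* ≤ α ≤ 1. The upper endpoint is Brier score, and α\* ≈ −0.773 solves an explicit integral equation.

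**Keywords.** Brier score, coherence, dominance, ε-contamination, pari-mutuel model, proper scoring rules.

## 1. Introduction

De Finetti [2] showed that determinate forecasts agree with a probability exactly when no rival forecasts dominate them in Brier score. The choice of Brier score is inessential. Every continuous strictly proper scoring rule draws the same distinction [7, 11].

Seidenfeld, Schervish and Kadane [12], hereafter SSK, carry this idea to imprecise probabilities (IP). They score an interval forecast at its more favorable endpoint. Widening an interval then always helps, so a rival must be at least as determinate as the forecast it challenges. Their Proposition 4 asserts that, under Brier score, this criterion picks out the ε-contamination models. The first open question in their Section 5 is the conjecture that the result carries over to other strictly proper scoring rules.

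Most later work concerns the other half of [12], on truthful elicitation [3, 6, 10, 13]. Closest in aim to our question is Konek [4], who designs new IP scoring rules with the goal that their admissible models be coherent. We ask instead which of the ordinary strictly proper rules can support SSK's criterion. We know of no earlier result on their conjecture.

Three ideas that we use are borrowed. Lindley [5] showed that undominated forecasts under a general score are transforms of probabilities. Wasserman and Kadane [15] showed that the transforms giving symmetric upper probabilities are the doubly star-shaped ones. Savage [8] characterized quadratic score by translation invariance. Here that invariance is not assumed, but is forced by coherence.

In Section 2 we review the criterion and give a counterexample to Proposition 4.2 of [12]. In Section 3 we find the exact amount of contamination needed for dominance under Brier score. In Section 4 we show that no other continuous rule can replace Brier score if either the ε-contamination class (on at least three states) or the ordinary width of an interval (on at least four) is retained. In Section 5 we give up both, and determine how far the criterion then extends within the beta family. Section 6 lists what remains open.

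## 2. Scoring 1-sided forecasts

### 2.1 Scoring rules and dominance

Throughout, a *scoring rule* is a pair $g=(g_0,g_1)$ with

$$g_0(x)=\int_0^x u\,\lambda(du),\qquad g_1(x)=\int_x^1(1-u)\,\lambda(du). \tag{1}$$

Here $\lambda$ is a non-atomic measure on $(0,1)$, positive on every interval, with $\int u(1-u)\lambda(du)<\infty$. Up to additive constants, these are the strictly proper rules that are continuous as maps into $[0,\infty]$; see [8, 9]. Only $g_0(1)$ and $g_1(0)$ can be infinite. When $\lambda$ has a density, we denote it by $\lambda(u)$.

The *beta family* [1] has $\lambda(u)=u^{\alpha-1}(1-u)^{\beta-1}$, with $\alpha,\beta>-1$. Up to scale, it contains Brier score ($\alpha=\beta=1$), logarithmic score ($\alpha=\beta=0$), and boosting loss ($\alpha=\beta=-\tfrac12$). *Spherical score* has $\lambda(u)=(u^2+(1-u)^2)^{-3/2}$.

Let $\Omega$ be finite, and let $\mathcal E$ be a nonempty family of events other than $\emptyset$ and $\Omega$. When $|\Omega|=n$, write $\mathcal A_n$ for the family of atoms and $\mathcal B_n$ for the family of all $2^n-2$ such events. A *forecast set* $F$ assigns an interval $[p_E,q_E]\subseteq[0,1]$ to each $E\in\mathcal E$. Its score in state $\omega$ is

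$$S(F,\omega)=\sum_{E\ni\omega}g_1(q_E)+\sum_{E\not\ni\omega}g_0(p_E).$$

Say that $G$ *weakly dominates* $F$ if $S(G,\omega)\le S(F,\omega)$ for all $\omega$. It *strictly dominates* $F$ if all these inequalities are strict.

A forecast set is *IP-coherent*$_1$ if each of its endpoints is attained by a probability $Q$ that satisfies $p_E\le Q(E)\le q_E$ for all $E\in\mathcal E$. An example is the *ε-contamination* forecast set with focus $P$, whose intervals are

$$[(1-\varepsilon)P(E),\ (1-\varepsilon)P(E)+\varepsilon].$$

For determinate forecasts, where $p_E=q_E$, we use the following known result.

**Proposition 1** [7, Theorem 1]. Under a continuous strictly proper scoring rule, a coherent determinate forecast set is weakly dominated by no other determinate one. An incoherent determinate forecast set is strictly dominated by a coherent determinate one.

### 2.2 Relative determinacy

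Consider forecasts for $\mathcal A_n$, with widths $d_i=q_i-p_i$. SSK's *score set* consists of the $n$ points $(p_1,\dots,p_{j-1},q_j,p_{j+1},\dots,p_n)$. They count $G$ as at least as determinate as $F$ if the convex hull of $G$'s score set can be moved rigidly into that of $F$. Their Proposition 4.2 makes this claim for Brier score:

> If no point of $F$'s score set lies in the probability simplex, then an ε-contamination forecast set that is at least as determinate as $F$ dominates $F$.

*Example 1.* The claim is false, under Brier score and under every other scoring rule. Let $n=3$ and

$$F=\left([\tfrac14,\tfrac12],\ [\tfrac13,\tfrac13],\ [\tfrac13,\tfrac13]\right).$$

The score set has two distinct points, $(\frac12,\frac13,\frac13)$ and $(\frac14,\frac13,\frac13)$. Neither lies in the simplex, and their hull is a segment. For $\varepsilon>0$ the hull of an ε-contamination is a triangle, so only determinate rivals qualify. But $F$ strictly dominates the determinate forecast $(\frac13,\frac13,\frac13)$. By Proposition 1, no determinate rival even weakly dominates $F$. ◊

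*Note:* The argument in [12] projects the score set and then takes coordinatewise minima and maxima. The second step can enlarge the hull. This occurs in Example 8 of [12], where the area grows from about .087 to about .091.

Example 1 has nothing to do with the choice of scoring rule. To give the conjecture a fair test, we use a numerical index of imprecision and allow it to depend on the rule.

*Definition.* A *width function* is a continuous real function $w$ on the closed subintervals of $[0,1]$ that vanishes on single points and is strictly increasing under inclusion. The *ordinary width* is $w(p,q)=q-p$. The index of a forecast set is $W(F)=\max_E w(p_E,q_E)$.

*Definition.* The pair $(g,w)$ is *adequate on $\mathcal E$ for the model class $M$* if each forecast set $F$ is weakly dominated by some $G\in M$ with $W(G)\le W(F)$. When no class is named, $M$ is the class of all IP-coherent$_1$ forecast sets.

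Adequacy asks only for weak dominance. If it fails when no class is named, then it fails for every class of coherent rivals.

## 3. A sharp dominance bound for Brier score

Fix ordinary widths $d_E$, for $E\in\mathcal E$. An event *separates* two states if it contains exactly one of them. For each pair of states separated by some event in $\mathcal E$, average $(1-d_E)^2$ over the events in $\mathcal E$ that separate the pair. Let $\kappa$ be the least of these averages, and put $\varepsilon^*=1-\sqrt\kappa$.

**Proposition 2.** Use Brier score.

(2.1) Each forecast set with widths $d_E$ is weakly dominated by an $\varepsilon^*$-contamination forecast set.

(2.2) Some forecast set with widths $d_E$ is not weakly dominated by any ε-contamination forecast set with $\varepsilon<\varepsilon^*$.

(2.3) For $\mathcal E=\mathcal A_n$, if no point of $F$'s score set lies in the simplex, then $F$ is strictly dominated by an ε-contamination forecast set whose score set has the same diameter.

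*Proof.* Let $B(P,\omega)$ be the Brier score of the determinate forecast $P$. The ε-contamination with focus $P$ has score $(1-\varepsilon)^2B(P,\omega)$. For a probability $\pi$, put

$$V(\pi)=\min_P\mathbf E_\pi B(P,\cdot)=\sum_E\pi(E)(1-\pi(E)).$$

For an interval $[p,q]$ of width $d$, we have the identity

$$t(1-q)^2+(1-t)p^2=t(1-t)(1-d)^2+\big(p-(1-d)t\big)^2.$$

Also, $\pi(E)(1-\pi(E))$ is the sum of $\pi(\omega)\pi(\omega')$ over the unordered pairs that $E$ separates. Hence

$$\mathbf E_\pi S(F,\cdot)\ \ge\ \sum_E(1-d_E)^2\,\pi(E)(1-\pi(E))\ \ge\ \kappa V(\pi). \tag{2}$$

The function $\mathbf E_\pi[\kappa B(P,\cdot)-S(F,\cdot)]$ is convex in $P$ and linear in $\pi$. By (2) and the minimax theorem, some $P$ makes it nonpositive for all $\pi$. This proves (2.1).

For (2.2), let $\pi$ be uniform on a pair of states that attains $\kappa$, and set $p_E=(1-d_E)\pi(E)$. Both inequalities in (2) are then equalities, and $V(\pi)>0$. An ε-contamination with $\varepsilon<\varepsilon^*$ has expected score at least $(1-\varepsilon)^2V(\pi)>\kappa V(\pi)$.

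For (2.3), order the widths so that $d_1\ge d_2\ge\cdots$. Then $\kappa=\frac12[(1-d_1)^2+(1-d_2)^2]$, and the score set has diameter $\sqrt{d_1^2+d_2^2}$. The contamination with that diameter has

$$\varepsilon=\sqrt{(d_1^2+d_2^2)/2}\ \ge\ (d_1+d_2)/2\ \ge\ \varepsilon^*.$$

By the same minimax argument, it suffices to show that $\mathbf E_\pi S(F,\cdot)>(1-\varepsilon)^2V(\pi)$ for every $\pi$.

Suppose this fails at $\pi$. Then equality holds throughout (2), so $p_i=(1-d_i)\pi_i$ for all $i$. Moreover, $d_i$ is constant on the support of $\pi$. This is trivial for a point mass. Otherwise $V(\pi)>0$, which forces $\varepsilon=\varepsilon^*$ and hence $d_1=d_2$. The second equality in (2) then gives $d_i=d_1$ on the support. Thus $\sum_i p_i+d_j=1$ for each $j$ in the support. This puts the $j$th point of the score set in the simplex, a contradiction. □

So SSK's claim becomes true when determinacy is measured by diameter. Since $\varepsilon^*\le\max_E d_E$, Brier score with ordinary width is adequate for the ε-contamination class on every $\mathcal E$.

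## 4. Two characterizations of Brier score

**Proposition 3.** Let $g$ be a scoring rule of the form (1).

(3.1) Let $n\ge3$ and let $w$ be any width function. Then $(g,w)$ is adequate on $\mathcal A_n$ for the ε-contamination class if and only if $g$ is a multiple of Brier score and $w$ is an increasing function of $q-p$.

(3.2) Let $n\ge4$ and let $w$ be the ordinary width. Then $(g,w)$ is adequate on $\mathcal B_n$ if and only if $g$ is a multiple of Brier score.

Part (3.2) makes no reference to ε-contamination. It says that under every other rule, some IP-incoherent$_1$ forecast set escapes all coherent rivals that are no wider.

### 4.1 Best forecasts of a given width

Fix $g$, $w$ and a level $c$ with $0<c<w(0,1)$. Let $L$ be the set of intervals with $w=c$. By continuity and strict monotonicity of $w$, the set $L$ is an arc along which both endpoints strictly increase. It runs from an interval $[0,q^*]$ with $q^*>0$ to an interval $[p^*,1]$ with $p^*<1$. Scores are therefore finite and continuous on $L$. Every interval with $w\le c$ is contained in a member of $L$.

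For $t\in[0,1]$, choose $[x(t),y(t)]\in L$ to minimize

$$s_t(p,q)=(1-t)g_0(p)+t\,g_1(q).$$

Call $t$ *regular* if the minimizer is unique. Both 0 and 1 are regular, with $x(0)=0$ and $y(1)=1$. Call a probability $P$ *regular* if $P(E)$ is regular for each $E\in\mathcal E$. Let $F_P$ be the forecast set with intervals $[x(P(E)),y(P(E))]$.

**Lemma 1.** The functions $x$ and $y$ are nondecreasing, and are continuous at regular points. All but countably many points are regular. If $P$ is regular, then no $G\ne F_P$ with $W(G)\le c$ weakly dominates $F_P$. Hence, if $(g,w)$ is adequate for $M$, then $F_P\in M$ for each regular $P$.

*Proof.* The quantity $g_1(q)-g_0(p)$ strictly decreases along $L$. Adding the optimality inequalities for $t<t'$ shows that no minimizer for $t$ comes after a minimizer for $t'$. This gives monotonicity. It also assigns disjoint open subarcs to the irregular points, so these are countable. Continuity at regular points follows from compactness of $L$.

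Let $G$ weakly dominate $F_P$, with $W(G)\le c$. Enlarge each interval of $G$ to a member of $L$, obtaining $G'$. Then $G'$ also weakly dominates $F_P$. Taking $P$-expectations and using regularity gives $G'=F_P$. If $G\neq G'$, then $G$ scores strictly worse than $G'$ in some state, since each event both can occur and can fail. So $G=F_P$. □

Let $\rho(dt)=(1-t)^{-2}dt$, so that $\rho[0,t]=t/(1-t)$.

**Lemma 2.** Let $h_0,h_1$ be bounded functions on $[0,1]$, with $h_0(0)=0$. Suppose that, for each $t$, the expression $(1-t)h_0(s)+t\,h_1(s)$ is least at $s=t$. Then for $t<1$,

$$h_0(t)+\frac t{1-t}\,h_1(t)=\int_0^t h_1\,d\rho. \tag{3}$$

In particular, (3) holds for $h_0=g_0\circ x$ and $h_1=g_1\circ y$.

*Proof.* The function $\varphi(r)=\inf_s[h_0(s)+r\,h_1(s)]$ is concave and Lipschitz on $[0,\infty)$, and $\varphi(0)=0$. At $r=t/(1-t)$, its value is the left side of (3) and $h_1(t)$ is a supergradient. Integrate the supergradient. □

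We also record a consequence of (1). For $0\le\delta<1$, $0<t<1$ and $z=\delta+(1-\delta)t$,

$$\int_0^t g_1\big(\delta+(1-\delta)s\big)\,\rho(ds)=\frac t{1-t}\,g_1(z)+\int_\delta^{z}(u-\delta)\,\lambda(du). \tag{4}$$

This is Fubini's theorem, since $\rho\{s:\delta+(1-\delta)s\le u\}=(u-\delta)/(1-u)$.

### 4.2 Proof of Proposition 3

Both "if" directions follow from Proposition 2. For the converses, fix a level $c$ and put $\delta=q^*=y(0)$. We first show that, in each case, $y-x=\delta$ almost everywhere and

$$x(s+t)=x(s)+x(t)\quad\text{for almost all } s,t>0 \text{ with } s+t<1. \tag{5}$$

Each probability used below is regular for almost all values of its parameters.

*Case (3.1).* The intervals of an ε-contamination all have ordinary width ε. Applying Lemma 1 to $P=(t,1-t,0,\dots,0)$ gives $y(t)-x(t)=y(0)-x(0)=\delta$. The lower forecasts of a δ-contamination sum to $1-\delta$. Applying the lemma to $(s,t,1-s-t,0,\dots,0)$ and to $(s+t,1-s-t,0,\dots,0)$ therefore gives

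$$x(s)+x(t)+x(1-s-t)=1-\delta=x(s+t)+x(1-s-t).$$

This is (5).

*Case (3.2).* Here $y=x+\delta$ by definition. Take $P=(s,t,1-s-t,0,\dots,0)$. By Lemma 1, $F_P$ is IP-coherent$_1$. So some $Q$ within its bounds has $Q(\omega_4)=y(0)=\delta$. For nonempty $A\subseteq\{\omega_1,\omega_2\}$,

$$x(P(A))+\delta\ \le\ Q(A)+\delta\ =\ Q(A\cup\{\omega_4\})\ \le\ y(P(A))=x(P(A))+\delta.$$

Hence $Q(A)=x(P(A))$, and additivity of $Q$ gives (5).

In both cases, take limits from the right in (5). The right-continuous version of $x$ is then additive and monotone on $[0,1)$, hence linear. Since $x$ is monotone, and is continuous at 0 and 1, $x$ itself is linear. Now $y$ is a continuous function of $x$, so $y=x+\delta$ everywhere. From $y(1)=1$ we obtain

$$x(t)=(1-\delta)t,\qquad y(t)=\delta+(1-\delta)t.$$

Thus $L$ is the set of intervals of ordinary width $\delta$. This proves the assertion about $w$.

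Comparing (3) with (4) gives

$$\int_0^{v}u\,\lambda(du)=\int_\delta^{v+\delta}(u-\delta)\,\lambda(du)\qquad(0<v<1-\delta).$$

So $\lambda(A+\delta)=\lambda(A)$ for all Borel sets $A\subseteq(0,1-\delta)$. As $c$ varies, $\delta$ takes every value in $(0,1)$. Hence $\lambda$ is a multiple of Lebesgue measure, and $g$ is a multiple of Brier score. □

The next statement refutes the conjecture in SSK's own terms, independently of our index $W$.

**Corollary.** Suppose $g$ is not a multiple of Brier score, and $n\ge3$. Then there is a forecast set for the atoms with these properties:

- all its intervals have the same ordinary width $\delta\in(0,1)$;
- no point of its score set lies in the simplex;
- it is weakly dominated by no other forecast set whose widths are at most $\delta$.

*Proof.* The proof of (3.1) uses only that $F_P$ is an ε-contamination for each level and each regular $P$. So, with ordinary width, this fails for some such $F_P$. Every point of its score set has coordinate sum $\sum_i p_i+\delta\ne1$. Lemma 1 gives the last property. □

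The hull of this score set is congruent to that of a δ-contamination. So the eligible ε-contamination rivals are those with $\varepsilon\le\delta$, whether determinacy is compared by rigid movement, volume or diameter. Under Brier score, by (2.3), such a forecast set is always strictly dominated by a δ-contamination.

*Example 2.* Use logarithmic score on $\mathcal B_4$. At ordinary width $\delta$, every $t$ is regular, and $x(t)$ is $(1+\delta)t-\delta$ truncated to $[0,1-\delta]$. Take $\delta=\frac12$ and $P=(\frac13,\frac13,\frac13,0)$.

Then $F_P$ assigns $[0,\frac12]$ to each event containing at most one of $\omega_1,\omega_2,\omega_3$, and $[\frac12,1]$ to the rest. By Lemma 1, no other forecast set with widths at most $\frac12$ weakly dominates it. Yet it is IP-incoherent$_1$, since $Q(\omega_4)=\frac12$ would force $Q(\omega_i)=0$ for $i=1,2,3$. ◊

*Note:* Four states are needed in (3.2), because logarithmic score with ordinary width is adequate on $\mathcal B_3$. To see this, let $W(F)=\delta\in(0,1)$. Enlarge the intervals to width $\delta$, and pass to a weakly dominating set of that width whose score vector is Pareto minimal. Scores are convex in the lower endpoints, so this set minimizes some $P$-expected score, and thus equals $F_P$.

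If some $P(\omega_i)\ge1/(1+\delta)$, the three lower atomic forecasts sum to $1-\delta$. Otherwise their sum is at least the untruncated sum $1-2\delta$. Considering one, two or three positive terms shows that it is also at most $1-\delta$. These bounds make every atomic endpoint attainable, and the complements receive the conjugate intervals. So $F_P$ is IP-coherent$_1$. The cases $\delta=0,1$ are immediate.

## 5. Adapting both the width and the model class

Proposition 3 leaves one way to save the conjecture: each scoring rule might come with its own width function and its own class of rivals.

*Definition.* A scoring rule $g$ *supports IP-coherence* if there is a width function $w$ such that $(g,w)$ is adequate on $\mathcal B_n$ for every $n\ge2$.

**Proposition 4.** If $g$ supports IP-coherence, then for each $\varepsilon\in(0,1)$,

$$\int_0^{1/2}g_1\big(\varepsilon+(1-\varepsilon)t\big)\rho(dt)\ \le\ g_0\!\left(\tfrac{1-\varepsilon}2\right)+g_1\!\left(\tfrac{1+\varepsilon}2\right)\ \le\ \int_0^{1/2}g_1\big((1+\varepsilon)t\big)\rho(dt). \tag{6}$$

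In particular, suppose $\lambda$ has a density that is symmetric about $\frac12$, and is nondecreasing but not constant on $(0,\frac12)$. Then $g$ does not support IP-coherence. Spherical score is such a rule.

The two bounds in (6) come from familiar IP models [14]. The argument of $g_1$ on the left is the ε-contamination upper probability. On the right it is the pari-mutuel upper probability. In the beta family, each bound produces a threshold.

Put

$$J(\alpha)=\int_0^{1/2}\frac{\big(4t(1-t)\big)^\alpha}{(1-t)^2}\,dt .$$

This function is continuous and strictly decreasing on $(-1,\infty)$. Also $J(0)=1$, and $J(\alpha)\to\infty$ as $\alpha\downarrow-1$. Let $\alpha^*$ be the solution of $J(\alpha)=2$. Numerically, $\alpha^*\approx-0.773$.

**Proposition 5.**

(5.1) The beta scoring rule with parameters $\alpha,\beta>-1$ supports IP-coherence if and only if $\alpha=\beta$ and $\alpha^*\le\alpha\le1$.

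(5.2) For these parameters there is a width function $w$ and, for each $\mathcal E$, a class $M$ of IP-coherent$_1$ forecast sets, with the following properties.

- No $F\in M$ is weakly dominated by any $G\ne F$ with $W(G)\le W(F)$.
- Each $F\notin M$ is weakly dominated, and is beaten in at least one state, by some $G\in M$ with $W(G)=W(F)$. If all the intervals of $F$ have the same $w$-width, the dominance can be taken strict.

Thus logarithmic score, which fails both tests in Proposition 3, does support IP-coherence.

### 5.1 Proof of Proposition 4

Apply Section 4.1 at the level $c=w(\frac{1-\varepsilon}2,\frac{1+\varepsilon}2)$. By Lemma 1, $F_P$ is IP-coherent$_1$ on $\mathcal B_n$ for every $n$ and every regular $P$. We claim that $x$ and $y$ are continuous, and that

$$y(t)=1-x(1-t),\qquad \frac{x(t)}t\ \text{is nondecreasing},\qquad \frac{y(t)}t\ \text{is nonincreasing}. \tag{7}$$

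This is the double star-shapedness of [15]. We derive it directly for our setting.

Taking $P=(t,1-t)$ gives the first relation for all but countably many $t$.

Next, take integers $1\le j<k$ and $P=(a,\dots,a,1-ka)$ on $k+1$ states. This $P$ is regular for all but countably many $a\in(0,1/k)$. Let $A$ consist of the first $k$ states. Choose $Q$ within the bounds of $F_P$ with $Q(A)=y(ka)$. Averaging $Q$ over the $j$-element subsets of $A$ gives $\frac jk\,y(ka)\le y(ja)$. Choosing $Q(A)=x(ka)$ instead gives $\frac jk\,x(ka)\ge x(ja)$.

So both monotonicity relations hold for a dense set of pairs $s<t$. Since $y$ is nondecreasing and $y(t)\le(t/s)\,y(s)$ for those pairs, $y$ has no jumps in $(0,1)$. Thus $y$ is continuous, and so is $x$. Now (7) follows.

By (7), $x(\frac12)+y(\frac12)=1$. Only one member of $L$ has endpoints summing to 1, so $x(\frac12)=\frac{1-\varepsilon}2$ and $y(\frac12)=\frac{1+\varepsilon}2$. For $t\le\frac12$, (7) then gives

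$$(1+\varepsilon)t\ \le\ y(t)=1-x(1-t)\ \le\ \varepsilon+(1-\varepsilon)t .$$

Since $g_1$ is decreasing, (6) follows from (3) at $t=\frac12$.

When $\lambda$ has a density, (4) shows that the left member of (6) minus the middle member equals

$$\int_0^{(1-\varepsilon)/2}u\,[\lambda(u+\varepsilon)-\lambda(u)]\,du. \tag{8}$$

In this range $u\le u+\varepsilon\le1-u$. So, under the stated shape condition, the integrand is nonnegative. Choose $0<a<b<\frac12$ with $\lambda(a)<\lambda(b)$, and take $\varepsilon=\frac12-a$. The integrand is then positive for $u$ slightly below $a$. Hence (8) is positive and (6) fails. □

### 5.2 Proof of Proposition 5: necessity

Suppose a beta rule supports IP-coherence, and take $x,y$ as above. By (7) and monotonicity, they are locally Lipschitz on $(0,1)$. Choose $t$ near $\frac12$ at which both are differentiable and $0<x<y<1$. Since $(1-y(t))/(1-t)$ is nonincreasing, $y'(t)>0$.

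The first-order conditions for optimality at $t$ and at $1-t$, rewritten using $y(t)=1-x(1-t)$, are

$$(1-t)\,x\,\lambda(x)\,x'=t\,(1-y)\,\lambda(y)\,y',$$

$$(1-t)\,x\,\lambda(1-x)\,x'=t\,(1-y)\,\lambda(1-y)\,y'.$$

Both right sides are positive. Dividing gives $\big(\frac x{1-x}\big)^{\alpha-\beta}=\big(\frac y{1-y}\big)^{\alpha-\beta}$, so $\alpha=\beta$. Proposition 4 then excludes $\alpha>1$.

From now on $\alpha=\beta$. Put $\mu(u)=(u(1-u))^\alpha$, so that

$$g_0'(u)=\frac{\mu(u)}{1-u},\qquad g_1'(u)=-\frac{\mu(u)}u,\qquad g_1(u)=g_0(1-u).$$

Let $\alpha\le0$. For $0\le k\le\varepsilon<1$, put $b=\frac{1+\varepsilon}2$ and

$$\ell(t)=k(1-2t)+(1+\varepsilon)t,\qquad \Psi(k,\varepsilon)=\int_0^{1/2}g_1(\ell(t))\,\rho(dt)-2g_1(b). \tag{9}$$

The line $\ell$ is the pari-mutuel bound when $k=0$ and the contamination bound when $k=\varepsilon$. On $[0,\frac12]$ we have $t\le\ell(t)\le b$. So dominated convergence shows that $\Psi$ is continuous, and that

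$$\frac{\partial\Psi}{\partial\varepsilon}=\frac{\mu(b)}b-\int_0^{1/2}\frac{t\,\mu(\ell(t))}{\ell(t)}\,\rho(dt). \tag{10}$$

By (4) with $\delta=0$, we have $\Psi(0,0)=0$. At $(0,0)$, the right derivative (10) equals $\mu(\frac12)\,(2-J(\alpha))$. If $\alpha<\alpha^*$ this is negative, so $\Psi(0,\varepsilon)<0$ for small $\varepsilon$. That contradicts the second inequality in (6). □

### 5.3 Proof of Proposition 5: sufficiency

It suffices to prove (5.2).

*Definition.* A *proper distortion* for $g$ is a pair of continuous, strictly increasing functions $x,y:[0,1]\to[0,1]$ such that $x(0)=0$, $x(1)<1$, condition (7) holds, and $(g_0\circ x,\ g_1\circ y)$ is strictly proper.

**Lemma 3.** Let $\alpha=\beta\in[\alpha^*,1]$. There are proper distortions $(x_\varepsilon,y_\varepsilon)$, for $0<\varepsilon<1$, jointly continuous in $(t,\varepsilon)$, such that:

(a) $y_\varepsilon(t)$ is strictly increasing in $\varepsilon$ for each $t\in[0,\frac12]$;

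(b) $y_\varepsilon-x_\varepsilon$ tends uniformly to 0 as $\varepsilon\to0$, and uniformly to 1 as $\varepsilon\to1$.

The construction is given in the Appendix. The next lemma is a finite form of the sufficiency of star-shapedness in [15].

**Lemma 4.** For a proper distortion and any probability $P$, the intervals $[x(P(E)),y(P(E))]$ form an IP-coherent$_1$ forecast set.

*Proof.* By the first relation in (7), it suffices to do the following for each event $A\neq\emptyset,\Omega$. We find a probability $Q$ with $Q(A)=x(P(A))$ and with $Q(B)\ge x(P(B))$ for all $B$. Put $t=P(A)$, and note that $x(s)\le x(1)s\le s$ for all $s$.

If $t=0$, take $Q=P$. If $t=1$, take $x(1)P$ and place the remaining mass outside $A$.

Otherwise, let $Q$ have $P$-density $r=x(t)/t\le1$ on $A$, and $r'=y(1-t)/(1-t)\ge1$ off $A$. Put $s=P(B)$. If $s\le t$, then $Q(B)\ge rs\ge x(s)$. If $s>t$, then

$$Q(B^c)\le r'(1-s)\le y(1-s)=1-x(s).\qquad\square$$

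**Lemma 5.** The arcs $L_\varepsilon=\{[x_\varepsilon(t),y_\varepsilon(t)]:0\le t\le1\}$ from Lemma 3 are the level sets $\{w=\varepsilon\}$ of a width function with $w(0,1)=1$.

*Proof.* We first show that, for $\varepsilon<\varepsilon'$, no $I'\in L_{\varepsilon'}$ is contained in any $I\in L_\varepsilon$. Let $R_\varepsilon(t)$ be the minimum of $s_t$ on $L_\varepsilon$. By Lemma 2,

$$R_\varepsilon(t)=(1-t)\int_0^t g_1(y_\varepsilon(s))\,\rho(ds).$$

Also $R_\varepsilon(t)=R_\varepsilon(1-t)$, by symmetry. So, by (a), $R_\varepsilon(t)$ is strictly decreasing in $\varepsilon$ for $0<t<1$.

Suppose $I'=[x_{\varepsilon'}(t),y_{\varepsilon'}(t)]\subseteq I$. If $0<t<1$, then

$$R_{\varepsilon'}(t)=s_t(I')\ge s_t(I)\ge R_\varepsilon(t),$$

a contradiction. If $t=0$, then $I=[0,y_\varepsilon(0)]$, which contradicts (a). The case $t=1$ is symmetric.

Now write intervals as $[(1-d)z,\ (1-d)z+d]$, with $(z,d)\in[0,1]^2$. These coordinates are unique except when $d=1$. For fixed $z$, the intervals increase with $d$.

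Along $L_\varepsilon$, the coordinate $z=x/(x+1-y)$ increases strictly from 0 to 1. So $L_\varepsilon$ is the graph of a jointly continuous function $d(z,\varepsilon)$. By the first step, $d$ is strictly increasing in $\varepsilon$. By (b), it extends continuously with $d(z,0)=0$ and $d(z,1)=1$.

Hence $(z,\varepsilon)\mapsto(z,d(z,\varepsilon))$ is a homeomorphism of the square, and $w=\varepsilon$ is a well-defined continuous function of the interval. It vanishes on single points. It is strictly increasing under inclusion, by the first step and because distinct members of one arc are never nested. □

To finish, use this $w$. Let $M$ consist of the coherent determinate forecast sets, the vacuous forecast set, and the sets $F_P$ formed from each $(x_\varepsilon,y_\varepsilon)$. All are IP-coherent$_1$, by Lemma 4. When $W(F)=0$, (5.2) is Proposition 1. When $W(F)=1$ it is immediate, as only the vacuous set scores 0 in every state.

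Let $W(F)=\varepsilon\in(0,1)$. The rule $h=(g_0\circ x_\varepsilon,\ g_1\circ y_\varepsilon)$ is strictly proper, so every $t$ is regular at this level. Lemma 1 then gives the first assertion of (5.2).

Suppose $F\notin M$. Enlarge its intervals to members $[x_\varepsilon(z_E),y_\varepsilon(z_E)]$ of $L_\varepsilon$, obtaining $F'$. The score of $F'$ equals the $h$-score of the determinate forecasts $z_E$.

If these forecasts are incoherent, Proposition 1 applied to $h$ supplies an $F_P$ that strictly dominates $F'$, and hence $F$. If they are coherent, then $F'\in M$. In that case $F'\ne F$, so $F'$ beats $F$ in some state. When all the intervals of $F$ have the same $w$-width, $F'=F$, so only the first alternative occurs. □

## 6. Summary

For determinate forecasts, all continuous strictly proper scoring rules yield the same criterion of coherence. For 1-sided forecasts they do not.

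Brier score yields the ε-contamination class once determinacy is measured by diameter or by maximum width, and Proposition 2 gives the exact contamination required. By Proposition 3, no other continuous rule works if either that class or the ordinary width is kept. When both may change, spherical score still fails. Within the beta family, the rules that succeed are the symmetric ones between $\alpha^*$ and Brier score. As in [12], the undominated forecast sets in our positive results form a particular coherent model class, rather than all coherent forecast sets.

Three questions remain.

1. Proposition 5 shows that, among symmetric beta rules, (6) is sufficient as well as necessary. What must be added to (6) to characterize all the rules that support IP-coherence?
2. Section 5 indexes a forecast set by its widest interval, and requires adequacy on every finite algebra. Can another natural way of combining widths rescue spherical score? With the maximum, how few states suffice to defeat every width function?
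3. We use one continuous rule for all events. What changes if rules may be discontinuous, or may vary with the event?

## Appendix: Proof of Lemma 3

Given $y(t)=1-x(1-t)$, the monotonicity conditions in (7) say that $x(t)/t$ and $(1-x(t))/(1-t)$ are nondecreasing. For continuous, piecewise smooth $x$, this means

$$t\,x'\ge x,\qquad (1-t)\,x'\le1-x. \tag{11}$$

Put $e(u)=u\,g_0'(u)/g_0(u)$ and $f(u)=(1-u)\,g_0'(u)/g_0(u)$. Rescaling the variable of integration in (1) gives

$$\frac1{e(u)}=\int_0^1v^\alpha\Big(\frac{1-uv}{1-u}\Big)^{\alpha-1}dv,\qquad \frac1{f(u)}=\int_0^1v^\alpha\Big(\frac{1-uv}{1-u}\Big)^{\alpha}\frac{u}{1-uv}\,dv .$$

The ratio $(1-uv)/(1-u)$ increases with $u$. So $e$ is nondecreasing when $\alpha\le1$, and $f$ is nonincreasing when $\alpha\ge0$.

### Case 1: $0<\alpha\le1$

Here $g_0$ is bounded. Define $x_\varepsilon$ by

$$g_0(x_\varepsilon(t))=(1-\varepsilon)\,g_0(t),$$

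and put $y_\varepsilon(t)=1-x_\varepsilon(1-t)$. Then $g_1\circ y_\varepsilon=(1-\varepsilon)g_1$, so the distorted rule is strictly proper. Since $x=x_\varepsilon(t)<t$ for $t>0$, logarithmic differentiation gives

$$\frac{t\,x'}{x}=\frac{e(t)}{e(x)}\ge1,\qquad \frac{(1-t)\,x'}{1-x}=\frac{f(t)}{f(x)}\le1 .$$

This is (11). Joint continuity, (a) and (b) hold because $g_0$ is a homeomorphism of $[0,1]$ onto $[0,g_0(1)]$.

### Case 2: $\alpha^*\le\alpha\le0$

On $[0,\frac12]$ we take $y$ to be one of the lines $\ell$ in (9), choosing the intercept so that $\Psi=0$.

*Step 1: the intercept.* For $t\le\frac12$,

$$\ell=(1+\varepsilon)t+k(1-2t),\qquad 1-\ell=(1-\varepsilon)(1-t)+(\varepsilon-k)(1-2t). \tag{12}$$

Hence $t/\ell\le1/(2b)$ and $\ell(1-\ell)\ge4t(1-t)\,b(1-b)$. The second inequality is strict when $\varepsilon>0$ and $0<t<\frac12$. Since $\alpha\le0$, (10) gives

$$\frac{\partial\Psi}{\partial\varepsilon}\ \ge\ \frac{\mu(b)}b\Big(1-\frac{J(\alpha)}2\Big)\ \ge\ 0 .$$

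For $\varepsilon>0$, the first of these inequalities is strict if $\alpha<0$, and the second is strict if $\alpha=0$. So $\Psi$ is strictly increasing in $\varepsilon$. In particular, $\Psi(0,\varepsilon)>0$.

On the other hand, $\Psi(\varepsilon,\varepsilon)$ equals (8). This is negative, because $\lambda$ is symmetric and strictly decreasing on $(0,\frac12)$.

Now $\Psi$ is continuous and strictly decreasing in $k$. So there is a unique $k(\varepsilon)\in(0,\varepsilon)$ with $\Psi(k(\varepsilon),\varepsilon)=0$, and $k(\varepsilon)$ is continuous and strictly increasing. Let $y=y_\varepsilon$ be the corresponding line on $[0,\frac12]$. Its slope is $m=1+\varepsilon-2k>0$. Property (a) follows from (12).

*Step 2: propriety.* For $t\le\frac12$, define $x$ by $g_0(x(t))=h_0(t)$, where

$$h_0(t)=-\int_0^t\frac s{1-s}\,d\big[g_1(y(s))\big]=\int_0^t\frac{m\,s\,\mu(y(s))}{(1-s)\,y(s)}\,ds .$$

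Integration by parts and $\Psi=0$ give $h_0(\frac12)=g_1(b)=g_0(1-b)$. So $x(\frac12)=1-y(\frac12)$.

The relation $y(t)=1-x(1-t)$ therefore extends $x$ and $y$ to continuous, strictly increasing functions on $[0,1]$. They satisfy $x(0)=0$ and $x(1)=1-k<1$, and they are jointly continuous in $(t,\varepsilon)$.

Put $h_0=g_0\circ x$ and $h_1=g_1\circ y$ on all of $[0,1]$. We have $(1-s)h_0'(s)+s\,h_1'(s)=0$ on $(0,\frac12)$ by construction, and on $(\frac12,1)$ because $h_0(s)=h_1(1-s)$. Thus

$$\frac d{ds}\big[(1-t)h_0(s)+t\,h_1(s)\big]=h_0'(s)\,\frac{s-t}s .$$

Since $h_0'>0$, the rule $(h_0,h_1)$ is strictly proper.

*Step 3: condition (11).* By (12), both $y/t$ and $(1-y)/(1-t)$ decrease on $(0,\frac12]$. This gives (11) on $(\frac12,1)$.

On $(0,\frac12)$, the same two facts and $\alpha\le0$ show that

$$\frac{h_0'(t)}{g_0'(t)}=m\Big(\frac ty\Big)^{1-\alpha}\Big(\frac{1-t}{1-y}\Big)^{-\alpha}$$

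is increasing. Since $h_0(0)=g_0(0)=0$, the ratio $h_0/g_0$ is increasing too. It is below 1 at $t=\frac12$, so $x(t)<t$. Its monotonicity also gives

$$e(x)\,\frac{t\,x'}x=\frac{t\,h_0'(t)}{h_0(t)}\ \ge\ e(t)\ \ge\ e(x),$$

which is the first inequality in (11).

For the second, differentiate $g_0(x)=h_0$ to obtain

$$\frac{(1-t)\,x'}{1-x}=\frac{m\,t}y\cdot\frac{\mu(y)}{\mu(x)} .$$

The first factor is at most 1, because $y=k+mt$. So is the second, because $x\le y\le b\le1-x$ and $\alpha\le0$.

*Step 4: the limits.* By symmetry, it suffices to consider $t\le\frac12$.

Monotonicity of $(1-x)/(1-t)$ gives $1-x\le(1+\varepsilon)(1-t)$, so $x\ge t-\varepsilon$. By (12), $y\le t+\varepsilon$. Hence $0\le y-x\le2\varepsilon$.

Also $y-x\ge k(\varepsilon)-\frac{1-\varepsilon}2$. As $\varepsilon\to1$, we have $\int_0^{1/2}g_1(y)\,d\rho=2g_1(b)\to0$. Since $y\le\frac{1+k}2$ on $[0,\frac14]$, this forces $k(\varepsilon)\to1$. This proves (b). □

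## References

[1] Buja, A., W. Stuetzle, and Y. Shen (2005) Loss functions for binary class probability estimation and classification: structure and applications. Technical Report, University of Pennsylvania.

[2] de Finetti, B. (1974) *Theory of Probability* (vol. 1). Wiley: New York.

[3] Fröhlich, C. and R.C. Williamson (2024) Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.

[4] Konek, J. (2023) Evaluating imprecise forecasts. *Proceedings of Machine Learning Research* 215: 270–279.

[5] Lindley, D.V. (1982) Scoring rules and the inevitability of probability. *Int. Stat. Rev.* 50: 1–26.

[6] Mayo-Wilson, C. and G. Wheeler (2016) Scoring imprecise credences: a mildly immodest proposal. *Philosophy and Phenomenological Research* 93: 55–78.

[7] Predd, J., R. Seiringer, E.H. Lieb, D. Osherson, H.V. Poor, and S. Kulkarni (2009) Probabilistic coherence and proper scoring rules. *IEEE Trans. Information Theory* 55: 4786–4792.

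[8] Savage, L.J. (1971) Elicitation of personal probabilities and expectations. *J. Amer. Stat. Assoc.* 66: 783–801.

[9] Schervish, M.J. (1989) A general method for comparing probability assessors. *Ann. Stat.* 17: 1856–1879.

[10] Schervish, M.J., T. Seidenfeld, R. Gong, J.B. Kadane, and R.B. Stern (2025) Elicitation for sets of probabilities and distributions. In *Proceedings of ISIPTA 2025*.

[11] Schervish, M.J., T. Seidenfeld, and J.B. Kadane (2009) Proper scoring rules, dominated forecasts, and coherence. *Decision Analysis* 6: 202–221.

[12] Seidenfeld, T., M.J. Schervish, and J.B. Kadane (2012) Forecasting with imprecise probabilities. *Int. J. Approximate Reasoning* 53: 1248–1261.

[13] Singh, A., S.L. Chau, and K. Muandet (2025) Truthful elicitation of imprecise forecasts. arXiv:2503.16395.

[14] Walley, P. (1991) *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall: London.

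[15] Wasserman, L. and J.B. Kadane (1992) Symmetric upper probabilities. *Ann. Stat.* 20: 1720–1736.
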